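\documentclass[10pt,a4paper,twoside]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Characterization of Pareto Distribution by a Single Ratio of Order Statistics and Tests Based on It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we prove that a continuous distribution is Pareto if and only if $X_{s:m}/X_{r:m}$ and $X_{s-r:m-r}$ are identically distributed for one arbitrary choice of $1\leq r<s\leq m$. No density, moment or ageing condition is assumed. The case $m=2$ is the characterization of Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c. For non-adjacent order statistics the theorem answers an old question on spacings and the exponential distribution. We obtain the same result for records and for all generalized order statistics, by solving a nonlinear version of the integrated Cauchy functional equation. The corresponding Kolmogorov-Smirnov type tests are consistent against every continuous alternative.
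\end{abstract}

{\small \textbf{keywords:} Pareto distribution, Characterization, Order statistics, Records, Integrated Cauchy functional equation

\textbf{MSC(2020):} 62E10, 62G30, 39B22, 62G10}

\section{Introduction}

Before a parametric model is used, its agreement with the data has to be checked. One way to do this is to take two statistics that are identically distributed under the model and to compare their empirical distribution functions. The comparison detects every alternative if no distribution outside the model has the same property, that is, if the property is a characterization. Such tests are surveyed in \cite{Nikitin}.

The Pareto distribution is a standard model for incomes, insurance claims and other heavy tailed data. Tests for it are reviewed in \cite{Ndwandwe}. Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c \cite{OJM} deduced from a theorem of Puri and Rubin \cite{PuriRubin} that, for i.i.d.\ positive absolutely continuous $X$ and $Y$, the identity $\max\{X/Y,Y/X\}\eqd X$ characterizes it.

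This identity is the simplest member of a larger family. Let $X_{i:m}$ be the $i$-th smallest of $m$ i.i.d.\ observations. For Pareto observations and $1\leq r<s\leq m$ we have
\begin{equation}\label{main}
 \frac{X_{s:m}}{X_{r:m}}\eqd X_{s-r:m-r}.
\end{equation}
The converse has mostly been studied after taking logarithms, as a problem on spacings and the exponential distribution.

The adjacent case $s=r+1$ leads to a linear integral equation and is well understood, see Rossberg \cite{Rossberg}, Lau and Rao \cite{LauRao}, and Rao and Shanbhag \cite{RaoShanbhag}. The later Pareto tests based on \eqref{main}, in \cite{Obradovic} and \cite{Volkova}, use this case.

For $s\geq r+2$ the equation is nonlinear. Gather \cite{Gather}, following Ahsanullah \cite{Ahs75}, obtained a characterization when the identity holds for two different values of $s$. Ahsanullah \cite{Ahs84} used one value of $s$ together with an ageing condition on the distribution. Results under ageing conditions for generalized order statistics can be found in \cite{KampsGather}.

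The closest work to ours is that of Riedel and Rossberg \cite{RR} and of Rossberg, Riedel and Ramachandran \cite{RRR}. The latter paper describes it as an old question whether a single identity suffices for a continuous distribution. Both papers derive exponentiality from asymptotic assumptions, in \cite{RRR} with the help of the integrated Cauchy functional equation. Asymptotic equivalence of the two tails is not by itself sufficient, see example \ref{extail}. To our knowledge, the question without additional assumptions has remained open. Recent characterizations such as \cite{Aleksic} concern other identities and require an analytic density.

In this paper we answer the question affirmatively for all $r$, $s$ and $m$, and also for records and generalized order statistics. In section 2 we state the characterizations and reduce them to a functional equation. We solve this equation in section 3. In section 4 we apply the result to goodness of fit testing.

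\section{New Characterizations of Pareto Distribution}

We write $\mathcal{P}$ for the family of distribution functions
\begin{equation*}
 F(x)=1-x^{-\alpha},\quad x\geq 1,\;\;\alpha>0.
\end{equation*}
Our main result is the following.

\begin{theorem}\label{thos}
Let $1\leq r<s\leq m$ be fixed. Let $X_1,\ldots,X_m$ be i.i.d.\ positive random variables with distribution function $F$, and let $P\{X_1=1\}=0$. Then \eqref{main} holds if and only if $F\in\mathcal{P}$.
\end{theorem}

We shall derive it from a more general statement. Let $\gamma_1,\ldots,\gamma_s$ be positive numbers, let $Y_1,\ldots,Y_s$ be independent standard exponential variables, and put
\begin{equation*}
 Z_{i,j}=F^{-1}\Big(1-\exp\Big(-\sum_{k=i}^{j}\frac{Y_k}{\gamma_k}\Big)\Big),\quad 1\leq i\leq j\leq s,
\end{equation*}
where $F^{-1}(u)=\inf\{x:F(x)\geq u\}$. Then $Z_{1,1},\ldots,Z_{1,s}$ are the generalized order statistics with parameters $\gamma_1,\ldots,\gamma_s$ (see \cite{Kamps}, \cite{CramerKamps}).

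\begin{theorem}\label{thgos}
Let $1\leq r<s$ and $\gamma_1,\ldots,\gamma_s>0$ be fixed, and let $F$ be a continuous distribution function with $F(0)=0$. Then
\begin{equation}\label{gos}
 \frac{Z_{1,s}}{Z_{1,r}}\eqd Z_{r+1,s}
\end{equation}
if and only if $F\in\mathcal{P}$.
\end{theorem}

\noindent\textbf{Proof.} If $F\in\mathcal{P}$, then $F^{-1}(1-e^{-y})=e^{y/\alpha}$, and the two sides of \eqref{gos} coincide.

For the converse, put
\begin{equation*}
 H(x)=-\ln(1-F(e^x)),\;\;x\in\mathbb{R},\qquad Q(y)=\ln F^{-1}(1-e^{-y}),\;\;y>0.
\end{equation*}
Then $Q(y)>x$ if and only if $y>H(x)$. Since $F$ is continuous, $H(Q(y))=y$. Let
\begin{equation*}
 \eta=\sum_{k=1}^{r}\frac{Y_k}{\gamma_k},\qquad W=\sum_{k=r+1}^{s}\frac{Y_k}{\gamma_k},\qquad \Psi(y)=P\{W>y\}.
\end{equation*}
Identity \eqref{gos} reads $Q(\eta+W)-Q(\eta)\eqd Q(W)$. Its left side is non-negative, so $\Psi(H(t))=P\{Q(W)>t\}=1$ for $t<0$. Hence $H(t)=0$ for $t<0$, and $H(0)=0$ by continuity.

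Let $\mu$ be the law of $\xi=Q(\eta)$. Since $H(\xi)=\eta$, it is concentrated on the set where $0<H<\infty$. The variables $\eta$ and $W$ are independent, so for $t\geq0$
\begin{equation}\label{tail}
 P\{Q(\eta+W)-Q(\eta)>t\}=P\{W>H(t+\xi)-\eta\}=E\Psi(H(t+\xi)-H(\xi)).
\end{equation}
Therefore
\begin{equation}\label{eq}
 \int\Psi(H(t+x)-H(x))\,\mu(dx)=\Psi(H(t)),\quad t\geq0.
\end{equation}

This equation is solved in theorem \ref{thfe} below, and we check its assumptions. The density of $W$ is positive on $(0,\infty)$. It is log-concave, because a convolution of log-concave densities is log-concave (see \cite{Prekopa}). Let $\gamma=\min\{\gamma_{r+1},\ldots,\gamma_s\}$. Comparing $W$ with its summand of rate $\gamma$ and with $(Y_{r+1}+\cdots+Y_s)/\gamma$, we get
\begin{equation*}
 1\leq e^{\gamma y}\Psi(y)\leq\sum_{j=0}^{s-r-1}\frac{(\gamma y)^j}{j!},\quad y\geq0.
\end{equation*}
Thus $-\ln\Psi(y)/y\to\gamma$, and the hazard rate of $W$, being non-decreasing, tends to $\gamma$. Since $\eta$ has all moments,
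\begin{equation*}
 \int e^{\gamma H(x)}\Psi(H(x))\,\mu(dx)=E\big(e^{\gamma\eta}\Psi(\eta)\big)<\infty.
\end{equation*}

Theorem \ref{thfe} with $t=0$ now gives $\alpha>0$ such that $\eta=H(\xi)=\alpha Q(\eta)$ almost surely. The variable $\eta$ has a positive density on $(0,\infty)$ and $Q$ is monotone, so $Q(y)=y/\alpha$ for all $y>0$. This means that $F\in\mathcal{P}$. $\hfill\Box$

\medskip
\noindent\textbf{Proof of theorem \ref{thos}.} Suppose that \eqref{main} holds. Its left side is at least 1, so $(P\{X_1<1\})^{m-r}=0$. Hence $X_1>1$ almost surely, and both sides of \eqref{main} exceed 1 almost surely. An atom of mass $p$ would make the left side equal to 1 with probability at least $p^m$. Therefore $F$ is continuous.

Take $\gamma_k=m-k+1$. By R\'enyi's representation \cite{Renyi}, $(X_{r:m},X_{s:m})\eqd(Z_{1,r},Z_{1,s})$ and $X_{s-r:m-r}\eqd Z_{r+1,s}$. Both implications now follow from theorem \ref{thgos}. $\hfill\Box$

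\medskip
We give two special cases.

\begin{example}
Let $r=1$ and $s=m$. For each fixed $m\geq2$ the identity
\begin{equation*}
 \max_{1\leq i,j\leq m}\frac{X_i}{X_j}\eqd\max\{X_1,\ldots,X_{m-1}\}
\end{equation*}
characterizes $\mathcal{P}$ among continuous distributions on $(0,\infty)$. The case $m=2$ contains Theorem 2.1 of \cite{OJM}. Equivalently, the exponential laws are the only continuous laws for which the range of $m$ observations is distributed as the maximum of $m-1$ observations.
\end{example}

\begin{example}
If all $\gamma_k$ equal 1, then $Z_{1,1},\ldots,Z_{1,s}$ are distributed as the upper records $U_1=X_1,U_2,\ldots,U_s$ of an i.i.d.\ sequence from the continuous distribution $F$. Hence $F\in\mathcal{P}$ if and only if $U_s/U_r\eqd U_{s-r}$ for one pair $r<s$.
\end{example}

The next example shows that the condition $P\{X_1=1\}=0$ cannot be omitted for any $r$, $s$ and $m$.

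\begin{example}
Let $X_1$ take the values 1 and 2 with probabilities $p$ and $1-p$, and let $B_k$ be binomial with parameters $k$ and $p$. Then \eqref{main} is equivalent to
\begin{equation*}
 P\{r\leq B_m<s\}-P\{B_{m-r}<s-r\}=0.
\end{equation*}
The left side tends to $-1$ as $p\to0$. As $p\to1$ it is asymptotic to $\big(\binom{m}{j}-\binom{m-r}{j}\big)(1-p)^j>0$, where $j=m-s+1$. So it vanishes for some $p\in(0,1)$.
\end{example}

Nor can the identity be replaced by asymptotic equivalence of the tails.

\begin{example}\label{extail}
We use the notation from the proof of theorem \ref{thgos}. Let $g\not\equiv0$ be a smooth function supported in $[1,2]$ with $Eg(\eta)=0$. For small $\theta>0$ the function $Q(y)=y-\gamma^{-1}\ln(1+\theta g(y))$ is strictly increasing. It defines a continuous $F\notin\mathcal{P}$ with $H(t)=t$ for $t\geq2$. By \eqref{tail} and bounded convergence, as $t\to\infty$,
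\begin{equation*}
 \frac{P\{Z_{1,s}/Z_{1,r}>e^t\}}{P\{Z_{r+1,s}>e^t\}}=\frac{E\Psi(t+Q(\eta)-\eta)}{\Psi(t)}\longrightarrow Ee^{\gamma(\eta-Q(\eta))}=1.
\end{equation*}
\end{example}

\section{The Functional Equation}

In this section we solve \eqref{eq} for general $\Psi$ and $\mu$. No result of section 2 is used.

Let $\psi$ be a positive log-concave probability density on $(0,\infty)$. Put $\Psi(y)=\int_y^\infty\psi(u)du$, with $\Psi(\infty)=0$, and let $\lambda=\psi/\Psi$ be the hazard rate. By log-concavity, $\psi(y+c)/\psi(y)$ is non-increasing in $y$ for each $c\geq0$. Its integral over $c$ is $1/\lambda(y)$, so $\lambda$ is non-decreasing. We assume that
\begin{equation*}
 \gamma=\lim_{y\to\infty}\lambda(y)<\infty.
\end{equation*}

Let $G$ be a continuous distribution function with $G(0)=0$ and right endpoint $x^*\leq\infty$, and put $H=-\ln(1-G)$.

\begin{theorem}\label{thfe}
Let $\mu$ be a probability measure on $(0,x^*)$ such that
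\begin{equation}\label{mom}
 \int e^{\gamma H(x)}\Psi(H(x))\,\mu(dx)<\infty.
\end{equation}
Then \eqref{eq} holds if and only if $x^*=\infty$ and, for some $\alpha>0$,
\begin{equation}\label{sol}
 H(t+x)=H(t)+\alpha x,\quad t\geq0,\;\;x\in\supp\mu.
\end{equation}
\end{theorem}

For $\Psi(y)=e^{-\gamma y}$ equation \eqref{eq} is an integrated Cauchy functional equation for $e^{-\gamma H}$, and the conclusion is contained in \cite{LauRao}. The use of martingales and exchangeability for linear convolution equations is classical, see \cite{DSW} and \cite{ARS}, and we borrow from that approach. In the nonlinear case log-concavity gives two inequalities. The first yields a supermartingale, which bounds the increments of $H$ at infinity. The second yields a maximum principle, which extends the bound to the whole half-line.

\subsection{Auxiliary Results}

The two inequalities are given in the following elementary lemma.

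\begin{lemma}\label{lemlc}
Let $c\geq0$.
\begin{itemize}
\item[(i)] The ratio $\Psi(y)/\Psi(y+c)$ is non-decreasing in $y\geq0$, lies in $[1,e^{\gamma c}]$, and tends to $e^{\gamma c}$ as $y\to\infty$.
\item[(ii)] If $\zeta$ is a random variable with values in $[0,\infty)$, $y\geq0$ and $E\Psi(\zeta)=\Psi(y)$, then $E\Psi(\zeta+c)\geq\Psi(y+c)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof.} The ratio in (i) equals $\exp\int_y^{y+c}\lambda(u)du$, which proves (i).

The function $\varphi(v)=\Psi(\Psi^{-1}(v)+c)$ is continuous on $(0,1]$. Its derivative at $v=\Psi(u)$, $u>0$, is $\psi(u+c)/\psi(u)$. This is non-increasing in $u$, hence non-decreasing in $v$. So $\varphi$ is convex, and (ii) is Jensen's inequality $E\varphi(\Psi(\zeta))\geq\varphi(E\Psi(\zeta))$. $\hfill\Box$

\medskip
In the remaining lemmas of this section we assume \eqref{eq} and \eqref{mom}. Since $\mu$ is concentrated on $(0,x^*)$, we can fix $\varepsilon\in(0,x^*)$ such that
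\begin{equation}\label{eps}
 e^{\gamma H(\varepsilon)}\mu((0,\varepsilon])\leq\tfrac12.
\end{equation}

\begin{lemma}\label{lemend}
The endpoint $x^*$ is infinite.
\end{lemma}

\noindent\textbf{Proof.} Otherwise take $t=x^*-\varepsilon$ in \eqref{eq}. The integrand vanishes for $x\geq\varepsilon$. For $x<\varepsilon$, by lemma \ref{lemlc}(i), it is at most
\begin{equation*}
 e^{\gamma H(x)}\Psi(H(t+x))\leq e^{\gamma H(\varepsilon)}\Psi(H(t)).
\end{equation*}
Hence $0<\Psi(H(t))\leq\frac12\Psi(H(t))$, which is impossible. $\hfill\Box$

\medskip
Thus $H$ is finite, continuous and non-decreasing on $[0,\infty)$, with $H(0)=0$ and $H(t)\to\infty$ as $t\to\infty$.

\subsection{Lower Bound for the Tail}

Put $f(t)=\Psi(H(t))$ and, for $t,x\geq0$,
\begin{equation*}
 R_x(t)=\frac{f(t+x)}{f(t)}\in(0,1],\qquad K(t,x)=\frac{\Psi(H(t+x)-H(x))}{\Psi(H(t+x))}.
\end{equation*}
By lemma \ref{lemlc}(i) with $c=H(x)$, the function $K(t,x)$ is non-decreasing in $t$, and
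\begin{equation}\label{K}
 1\leq K(t,x)\leq e^{\gamma H(x)},\qquad\lim_{t\to\infty}K(t,x)=e^{\gamma H(x)}.
\end{equation}
Equation \eqref{eq} becomes
\begin{equation}\label{eqK}
 f(t)=\int K(t,x)f(t+x)\,\mu(dx),\quad t\geq0.
\end{equation}

\begin{lemma}\label{lemtail}
There exists $\alpha\geq0$ such that
\begin{equation}\label{norm}
 \int e^{\gamma(H(x)-\alpha x)}\mu(dx)=1
\end{equation}
and
\begin{equation}\label{lower}
 R_x(t)\geq e^{-\gamma\alpha x},\quad t\geq0,\;\;x\in\supp\mu.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Fix $t\geq0$. By \eqref{eqK}, $K(u,x)R_x(u)\mu(dx)$ is a probability measure for each $u\geq0$. Let $(S_N)_{N\geq0}$ be the Markov chain with $S_0=t$ which moves from $u$ to $u+x$, where $x$ has this law. By \eqref{eps} and \eqref{K}, given the past, each step exceeds $\varepsilon$ with probability at least $\frac12$. Hence $S_N\to\infty$ almost surely.

\smallskip
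\emph{Step 1: a supermartingale.} For $a\geq0$ we have
\begin{equation}\label{cocycle}
 R_x(u)R_a(u+x)=R_{a+x}(u).
\end{equation}
Using the monotonicity of $K$, and then \eqref{eqK} at the point $u+a$, we obtain
\begin{align*}
 E\big(R_a(S_{N+1})\mid S_N=u\big)&=\frac{1}{f(u)}\int K(u,x)f(u+a+x)\,\mu(dx)\\
 &\leq\frac{1}{f(u)}\int K(u+a,x)f(u+a+x)\,\mu(dx)=R_a(u).
\end{align*}
So $R_a(S_N)$ is a supermartingale with values in $[0,1]$. Define
\begin{equation*}
 \rho(a)=\limsup_{N\to\infty}R_a(S_N),\quad a\geq0.
\end{equation*}
This random function is jointly measurable and non-increasing in $a$. For each fixed $a$, the supermartingale convergence theorem gives $R_a(S_N)\to\rho(a)$ almost surely and in $L^1$. Moreover,
\begin{equation}\label{mean}
 E\rho(a)\leq ER_a(S_N)\leq R_a(t)\leq\frac{f(a)}{f(t)}.
\end{equation}

\emph{Step 2: normalization of $\rho$.} Since $\int K(S_N,x)R_x(S_N)\mu(dx)=1$, we have
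\begin{equation*}
 E\Big|1-\int e^{\gamma H(x)}\rho(x)\mu(dx)\Big|\leq\int E\big|K(S_N,x)R_x(S_N)-e^{\gamma H(x)}\rho(x)\big|\,\mu(dx).
\end{equation*}
For each $x$ the expectation on the right tends to zero, by \eqref{K}, $S_N\to\infty$ and bounded convergence. By \eqref{K} and \eqref{mean} it is at most $2e^{\gamma H(x)}f(x)/f(t)$, which is $\mu$-integrable by \eqref{mom}. Dominated convergence gives
\begin{equation}\label{rhonorm}
 \int e^{\gamma H(x)}\rho(x)\,\mu(dx)=1\quad\text{almost surely}.
\end{equation}

\emph{Step 3: multiplicativity of $\rho$.} Fix $a\geq0$. By \eqref{cocycle} and $K\geq1$,
\begin{align*}
 E|R_a(S_{N+1})-R_a(S_N)|&=E\int K(S_N,x)\big|R_{a+x}(S_N)-R_a(S_N)R_x(S_N)\big|\,\mu(dx)\\
 &\geq\int E\big|R_{a+x}(S_N)-R_a(S_N)R_x(S_N)\big|\,\mu(dx).
\end{align*}
The left side tends to zero. By bounded convergence,
\begin{equation*}
 \int E|\rho(a+x)-\rho(a)\rho(x)|\,\mu(dx)=0.
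\end{equation*}
By Fubini's theorem, for almost every trajectory there is a set $A\subset(0,\infty)$ with $\mu(A)=1$ such that
\begin{equation}\label{mult}
 \rho(a+x)=\rho(a)\rho(x)\quad\text{for all }x\in A\text{ and all rational }a\geq0.
\end{equation}

\emph{Step 4: identification of $\rho$.} Fix a trajectory for which \eqref{rhonorm} and \eqref{mult} hold, and let $\rho_+(a)$ be the right limit of $\rho$ at $a$. By \eqref{rhonorm} there is $x_0\in A$ with $\rho(x_0)>0$, so $\rho_+(0)>0$. Taking right limits in \eqref{mult}, we get $\rho_+(a+x)=\rho_+(a)\rho(x)$ for all real $a\geq0$ and $x\in A$. Hence $\rho_+(kx)=\rho_+(0)\rho(x)^k$ for $k=1,2,\ldots$ Since $\rho_+$ is monotone,
\begin{equation*}
 \lim_{y\to\infty}\rho_+(y)^{1/y}=\rho(x)^{1/x},\quad x\in A.
\end{equation*}
The left side does not depend on $x$, and the choice $x=x_0$ shows that it lies in $(0,1]$. We write it as $e^{-\gamma\alpha}$ with $\alpha\geq0$. Then $\rho(x)=e^{-\gamma\alpha x}$ on $A$, and \eqref{rhonorm} becomes \eqref{norm}.

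The integrand in \eqref{norm} is strictly decreasing in $\alpha$, so \eqref{norm} has at most one solution. Therefore $\alpha$ depends neither on the trajectory nor on $t$. By Fubini's theorem and \eqref{mean}, for $\mu$-almost every $x$,
\begin{equation*}
 e^{-\gamma\alpha x}=E\rho(x)\leq R_x(t).
\end{equation*}
Since $R_x(t)$ is continuous in $x$, we obtain \eqref{lower}. $\hfill\Box$

\subsection{Solution of the Equation}

The maximum principle for the increments of $H$ is the following.

\begin{lemma}\label{lemmax}
Let $a\geq0$ and $\Delta_a(t)=H(t+a)-H(t)$. Then
\begin{equation*}
 \sup_{t\geq0}\Delta_a(t)=\limsup_{t\to\infty}\Delta_a(t).
\end{equation*}
\end{lemma}

\noindent\textbf{Proof.} Suppose that the supremum $c$ is larger than the upper limit. Since $\Delta_a$ is continuous, $c$ is finite and is attained on a non-empty compact set. Let $t_0$ be the largest point of this set. Then $\Delta_a(t_0+x)<c$ for all $x>0$. We use \eqref{eq} at $t_0+a$ and the fact that $\Psi$ is strictly decreasing:
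\begin{align*}
 \Psi(H(t_0)+c)&=\Psi(H(t_0+a))\\
 &=\int\Psi\big(H(t_0+x)-H(x)+\Delta_a(t_0+x)\big)\,\mu(dx)\\
 &>\int\Psi\big(H(t_0+x)-H(x)+c\big)\,\mu(dx).
\end{align*}
By \eqref{eq} at $t_0$ and lemma \ref{lemlc}(ii), the last integral is at least $\Psi(H(t_0)+c)$. This is a contradiction. $\hfill\Box$

\medskip
\noindent\textbf{Proof of theorem \ref{thfe}.} If \eqref{sol} holds, then $H(x)=\alpha x$ and $H(t+x)-H(x)=H(t)$ for $x\in\supp\mu$, which gives \eqref{eq}.

Conversely, assume \eqref{eq}. Then $x^*=\infty$ by lemma \ref{lemend}. Let $\alpha$ be the number from lemma \ref{lemtail}, and let $x\in\supp\mu$. By \eqref{lower}, whenever $H(t)>0$,
\begin{equation*}
 \gamma\alpha x\geq-\ln R_x(t)=\int_{H(t)}^{H(t+x)}\lambda(y)\,dy\geq\lambda(H(t))\Delta_x(t).
\end{equation*}
Since $\lambda(H(t))\to\gamma>0$, we get $\limsup_{t\to\infty}\Delta_x(t)\leq\alpha x$. Lemma \ref{lemmax} then gives
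\begin{equation}\label{upper}
 H(t+x)\leq H(t)+\alpha x,\quad t\geq0,\;\;x\in\supp\mu.
\end{equation}

In particular $H(x)\leq\alpha x$ on $\supp\mu$. The integrand in \eqref{norm} is therefore at most 1, while its integral with respect to the probability measure $\mu$ equals 1. Hence $H(x)=\alpha x$ for $\mu$-almost every $x$, and by continuity on all of $\supp\mu$.

Now \eqref{upper} says that $\Psi(H(t+x)-H(x))\geq\Psi(H(t))$ for $x\in\supp\mu$. For each $t$, equation \eqref{eq} forces equality for $\mu$-almost every $x$, and again by continuity on $\supp\mu$. This proves \eqref{sol}. Finally, for a positive $x\in\supp\mu$ we have $k\alpha x=H(kx)\to\infty$ as $k\to\infty$, so $\alpha>0$. $\hfill\Box$

\section{Test Statistic $V_n$}

Let $X_1,\ldots,X_n$ be a sample from a continuous distribution function $F$ with $F(1)=0$. We test $H_0:F\in\mathcal{P}$ against $H_1:F\notin\mathcal{P}$. Fix $1\leq r<s\leq m$ and let $n\geq m$. For $J\subset\{1,\ldots,n\}$ let $X_{i:J}$ be the $i$-th smallest of the $X_j$ with $j\in J$. The $U$-empirical distribution functions of the two sides of \eqref{main} are
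\begin{align*}
 M_n(t)&=\binom{n}{m}^{-1}\sum_{|J|=m}{\rm I}\Big\{\frac{X_{s:J}}{X_{r:J}}\leq t\Big\},\\
 L_n(t)&=\binom{n}{m-r}^{-1}\sum_{|J|=m-r}{\rm I}\{X_{s-r:J}\leq t\}.
\end{align*}
We reject $H_0$ for large values of
\begin{equation*}
 V_n=\sup_{t\geq1}|M_n(t)-L_n(t)|.
\end{equation*}
For $m=2$ this is the Kolmogorov-Smirnov type statistic of \cite{OJM}. It does not change when all observations are raised to the same positive power, so its null distribution does not depend on $\alpha$.

Let $M$ and $L$ be the distribution functions of the two sides of \eqref{main}, and put $b_V(F)=\sup_{t\geq1}|M(t)-L(t)|$. Let $p_n$ be the $p$-value of the test, that is, the function $v\mapsto P_{H_0}\{V_n\geq v\}$ evaluated at the observed value of $V_n$.

\begin{theorem}
For every continuous $F\notin\mathcal{P}$ with $F(1)=0$, almost surely $V_n\to b_V(F)>0$ and
\begin{equation*}
 \liminf_{n\to\infty}\Big(-\frac2n\ln p_n\Big)\geq\frac{b_V^2(F)}{m}.
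\end{equation*}
In particular, the test is consistent against $F$, and its Bahadur exact slope is positive whenever it exists.
\end{theorem}

\noindent\textbf{Proof.} Theorem \ref{thos} gives $b_V(F)>0$.

Under either hypothesis $M$ and $L$ are continuous. For an integer $k\geq2$ choose points $t_i$ with $M(t_i)=i/k$, $1\leq i<k$. By monotonicity,
\begin{equation*}
 \sup_{t\geq1}|M_n(t)-M(t)|\leq\max_{1\leq i<k}|M_n(t_i)-M(t_i)|+\frac1k,
\end{equation*}
and the analogous bound holds for $L_n$. By Hoeffding's inequality \cite{Hoeffding}, a $U$-statistic of degree at most $m$ with kernel in $[0,1]$ differs from its mean by at least $\delta>0$ with probability at most $2e^{-2\lfloor n/m\rfloor\delta^2}$. Hence, under either hypothesis,
\begin{equation}\label{conc}
 P\Big\{|V_n-b_V(F)|\geq2\delta+\frac2k\Big\}\leq4k\,e^{-2\lfloor n/m\rfloor\delta^2}.
\end{equation}
The Borel-Cantelli lemma gives $V_n\to b_V(F)$ almost surely.

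Let $0<\delta<b_V(F)/2$ and choose $k$ with $2\delta+2/k<b_V(F)$. Almost surely $V_n\geq2\delta+2/k$ for all large $n$. For such $n$, inequality \eqref{conc} under $H_0$, where $b_V=0$, gives $p_n\leq4k\,e^{-2\lfloor n/m\rfloor\delta^2}$. So the lower limit in the theorem is at least $4\delta^2/m$. It remains to let $\delta$ increase to $b_V(F)/2$. $\hfill\Box$

\section{Conclusion}

We have shown that each of the identities \eqref{main}, taken alone, characterizes the Pareto family among all distributions on $(0,\infty)$ without an atom at 1. The characterization of \cite{OJM} thus extends to arbitrary pairs of order statistics with no ageing condition. For continuous distributions it also extends to records and generalized order statistics.

Each choice of $r$, $s$ and $m$ gives a test that needs no estimate of the shape parameter and is consistent against all continuous alternatives. Solutions of \eqref{main} with an atom at 1 always exist, and we have not classified them.

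\end{document}
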